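# The Number of On-Line Faults a Randomly Scheduled System Can Withstand

Claude

*Autonomous unpublished manuscript*

ABSTRACT
A system runs on $n$ processors taken from a pool of $N$, and crashes once more than $f$ of the processors in use are faulty. In each period an adversary permanently disables a processor in use, and the scheduler is not told which one. Goemans, Lynch and Saias found the best survival time of a deterministic scheduler. They asked what a randomized scheduler can achieve against an on-line adversary. We show that the optimum expected survival time is at least $fN/n$, that it exceeds $fN/n$ by at most a function of $f$ alone, and that it equals $(1+o(1))fN/n$, uniformly in all parameters, as $fN/n\to\infty$. When $n\ge 400f^2$ and $N\ge 3n$, the optimum is $fN/n+\Theta(\sqrt f)$, with absolute constants.

## 1 Introduction

A system that cannot be repaired must rely on spare parts. Spares are hard to use well when failures are detected but not located, since a reconfiguration may retire a sound processor or bring back a faulty one. Goemans, Lynch and Saias [5] studied this situation with time measured by the number of faults. We keep the first two of their assumptions below and take the third from their list of open problems.

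**Redundancy:** In each period $n$ of the $N$ processors are in use, and up to $f$ of these may be faulty.

**Faults:** In each period a fault strikes one processor in use. The fault is permanent and its location is hidden.

**Randomized scheduling:** The scheduler may toss coins. The adversary who places the faults sees the past and present configurations, but not the future ones.

The main theorem of [5] states that the best survival time of a deterministic scheduler is

$$h_{n,f}(N)=\Big\lfloor \frac Nn\Big\rfloor f+\Big(N-\Big\lfloor \frac Nn\Big\rfloor n+f-n\Big)^+ .$$

The adversary in that proof reads the whole schedule before it acts, so the proof gives no upper bound for randomized schedulers facing on-line faults. Indeed, [5] reports that randomization raises the value from $2$ to $9/4$ when $(N,n,f)=(4,2,1)$. The closest later work is the thesis of Saias [9], which, to our knowledge, solves the randomized problem for $f=1$ only. We claim nothing new for that case.

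We determine the randomized optimum to first order for all parameters. We also determine the order of the second term when $n\ge400f^2$ and $N\ge3n$. That term does not grow with the pool: however many spares there are, the best scheduler gains $\Theta(\sqrt f)$ periods over $fN/n$.

Two obstacles stand in the way of an upper bound. First, the adversary would like to spread its faults evenly, as in the fractional form of the BALANCE algorithm for on-line matching [7]. But fractional matchings cannot in general be rounded on-line without loss (see [3]), and a fixed loss per period would add up to a term proportional to $N$. Second, survival itself tells the scheduler something about where the faults are. We deal with both obstacles by charging every loss of the adversary to a risk of a crash.

## 2 The Model

Fix integers $1\le f<n\le N$ and a set $\mathcal N$ of $N$ processors, and put $\alpha=f/n$. A *schedule* is a sequence $S_1,\dots,S_N$ of $n$-element subsets of $\mathcal N$. At time $t$ the adversary kills a processor $s_t\in S_t$, which may already be dead. As in [5], the *survival time* $T$ is the largest $t\le N$ such that $|\{s_1,\dots,s_u\}\cap S_u|\le f$ for all $u\le t$.

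A *randomized scheduler* $\mathcal S$ is a probability distribution on schedules. An *on-line adversary* $\mathcal A$ chooses $s_t$ from $S_1,\dots,S_t$, its own earlier moves and private coins. We study

$$T_{\rm rand}=\max_{\mathcal S}\min_{\mathcal A}E[T].$$

This is the on-line version of Problem (3) of [5]. The adversary's coins do not change the value, since they can be fixed once $\mathcal S$ is given. To bound $T_{\rm rand}$ from above, it suffices to give one on-line adversary and bound $E[T]$ for every fixed schedule.

If the adversary knows $f$ dead processors in $S_t$ before its move, it can crash the system by choosing any other processor of $S_t$. We then say that it *finishes*.

For a function $p$ on $\mathcal N$ we write $p(S)=\sum_{i\in S}p(i)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 The Result

**Theorem 3.1** *Let $1\le f<n\le N$.*

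*(a) In all cases,*
$$0\le T_{\rm rand}-\frac{fN}{n}\le\min\Big\{fn^f,\ \frac Nn\big(\sqrt{2f\ln n}+2\ln n+1\big)\Big\}.$$

*(b) If $N\ge 3n$, then $T_{\rm rand}\ge fN/n+c\sqrt{f(n-f)/n}$.*

*(c) If $n\ge400f^2$, then $T_{\rm rand}\le fN/n+C\sqrt f$.*

*In particular, $T_{\rm rand}=fN/n+\Theta(\sqrt f)$ when $n\ge400f^2$ and $N\ge3n$.*

**Corollary 3.2** *The difference $T_{\rm rand}-fN/n$ is bounded by a function of $f$ alone. Moreover, $T_{\rm rand}=(1+o(1))fN/n$ as $fN/n\to\infty$, uniformly in $N$, $n$ and $f$.*

*Proof:* Use (c) if $n\ge400f^2$ and (a) otherwise. In both cases the difference is at most
$$C\min\Big\{f(20f)^{2f},\ \frac{fN}{n}\sqrt{\frac{\ln 2f}{f}}\Big\}.$$
The second term makes the relative error small for all large $f$. For the finitely many remaining $f$, the first term makes it small once $fN/n$ is large. ∎

Since $f\le h_{n,f}(N)\le fN/n<h_{n,f}(N)+f$, randomization improves on the deterministic optimum by a factor of at most $2+o(1)$ as $fN/n\to\infty$. The constant $2$ is best possible: for $N=2n-f$ we have $h_{n,f}(N)=f$, while $T_{\rm rand}\ge(2-\alpha)f$.

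We prove the lower bounds here and the upper bounds in Section 4.

**Lemma 3.3** $T_{\rm rand}\ge fN/n$.

*Proof:* Write $N=qn+r$ with $0\le r<n$. As in [5], take disjoint batches $B_1,\dots,B_q$ of size $n$ and use each for $f$ periods. Let $D_j\subseteq B_j$ be a set of exactly $f$ processors containing all those of $B_j$ that are dead at time $qf$.

From then on use the set $S'$ consisting of the $r$ unused processors and a uniformly random $(n-r)$-subset of $B_1$. Since the adversary is on-line, $S'$ is independent of the $D_j$. The system survives at least
$$Y=f-|S'\cap D_1|=|D_1\setminus S'|$$
further periods. Here $0\le Y\le r$ and $E[Y]=\alpha r$, and $qf+\alpha r=fN/n$. ∎

The following standard fourth-moment inequality (see [1]) serves in both directions of the theorem.

**Lemma 3.4** *If $E[Z]=0$, $E[Z^2]=s^2>0$ and $E[Z^4]\le\kappa s^4$, then $E[Z^+]\ge s/(2\sqrt\kappa)$ and $P(Z>0)\ge1/(4\kappa)$.*

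*Proof:* Hölder's inequality gives $s^2\le(E|Z|)^{2/3}(E[Z^4])^{1/3}$, so $E|Z|\ge s/\sqrt\kappa$. Also $E|Z|/2=E[Z^+]\le s\sqrt{P(Z>0)}$. ∎

**Lemma 3.5** *If $N\ge3n$, then $T_{\rm rand}\ge fN/n+c\sigma$, where $\sigma^2=f(n-f)/n$.*

*Proof:* Keep the notation of Lemma 3.3 and condition on the $D_j$. Note that $\sigma^2\ge1/2$. Pair $B_2$ with $B_3$ by a uniformly random bijection, and form $S''$ by choosing one member of each pair with a fair coin. Put $Z=f-|S''\cap(D_2\cup D_3)|$.

Let $H$ be the number of members of $D_2$ whose partner is outside $D_3$. It is hypergeometric, with mean $\sigma^2$ and variance at most $\sigma^2$. Given $H$, the variable $Z$ is half the sum of $2H$ independent signs. Hence $E[Z]=0$, $E[Z^2]=\sigma^2/2$ and $E[Z^4]\le\frac34E[H^2]\le\frac94\sigma^4$. By Lemma 3.4, $E[Z^+]\ge\gamma$, where $\gamma=\sigma/9$.

The scheduler now uses $S'$ for an independent random number $k$ of periods, and then switches to $S''$. The system survives at least until time
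$$qf+\min(Y,k)+\mathbf 1[Y\ge k]Z^+,$$
which is at most $N$ because $Z\le n-f$. The expected gain over $fN/n$ is therefore at least $E\big[\mathbf 1[Y\ge k](\gamma-Y+k)\big]$.

Put $\lambda=2/\gamma$. Let $\eta$ be exponential with mean $1/\lambda$, and take $k=\max(0,\lceil y-\eta\rceil)$, with $y$ chosen below. Then $k\ge y-\eta$, and $Y\ge k$ holds exactly when $Y\ge y-\eta$. Write $x=e^{\lambda(Y-y)}$. Averaging over $\eta$, the gain given $Y$ is at least
$$\gamma\min(1,x)-\frac{\min(1,x)+(\ln x)^+}{\lambda}\ \ge\ \frac\gamma2\,(x-2x^2).$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [6, Theorem 4]. Since $\lambda=18/\sigma\le26$, this gives
$$E\,e^{2\lambda(Y-\alpha r)}\le\exp\big(\sigma^2(e^{2\lambda}-1-2\lambda)\big)\le M$$
for an absolute constant $M$. Choose $y$ so that $e^{\lambda(\alpha r-y)}=1/(4M)$. Then $E[x]\ge1/(4M)$ by Jensen's inequality, and $E[x^2]\le1/(16M)$. The gain is at least $\gamma/(16M)$. ∎

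## 4 The Upper Bound

We start with the two bounds of part (a). The first uses the matching viewpoint of [5] and shows the charging argument in its simplest form.

**Lemma 4.1** $T_{\rm rand}\le fN/n+fn^f$.

*Proof:* The adversary draws the $s_u$ independently, from distributions $\nu_u$ on $S_u$ whose values are multiples of $1/n$. It keeps a list of past times, and maintains $p\le\alpha$ everywhere, where $p$ is the sum of the $\nu_u$ on the list. Thus the list never has more than $\alpha N$ members.

Suppose that $S_t$ is announced and $p(S_t)>f-1$. The numbers $\nu_u(i)$ form a fractional matching of value greater than $f-1$ between the list and $S_t$. Its support therefore contains a matching of size $f$. The adversary selects one by a fixed rule and *tests* whether $s_u$ is the partner of $u$ for all $f$ matched times. If so, it finishes. If not, it removes these $f$ times from the list. It repeats this until $p(S_t)\le f-1$. Now $\alpha-p$ has mass at least $1$ on $S_t$, so the adversary can choose $\nu_t\le\alpha-p$ by a fixed rule and put $t$ on the list.

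For a fixed schedule, the distributions and the sequence of tests are determined in advance. The tests involve disjoint sets of times, so they succeed independently, each with probability at least $n^{-f}$. Finally, $T$ is at most $\alpha N$ plus $f$ times the number of tests that fail before any succeeds. ∎

The next adversary is a two-level version of the RANKING algorithm of Karp, Vazirani and Vazirani [8].

**Lemma 4.2** *With $\Delta=\sqrt{2f\ln n}+2\ln n$, we have $T_{\rm rand}\le(f+\Delta+1)N/n$.*

*Proof:* We may assume $f+\Delta<n$, since $T\le N$. Put each processor in a set $F$ independently with probability $(f+\Delta)/n$. The adversary finishes when it can. Otherwise it kills a live member of $S_t\cap F$ if there is one, and moves arbitrarily if there is none.

At every time $t\le T$ with $|S_t\cap F|\ge f$, a new member of $F$ dies. Hence $T\le|F|+\#\{t:|S_t\cap F|<f\}$. Chernoff's bound gives
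$$P(|S_t\cap F|<f)\le e^{-\Delta^2/(2(f+\Delta))}\le1/n,$$
and the lemma follows by taking expectations. ∎

For the rest of this section assume $n\ge400f^2$. The adversary for part (c) plays in *phases*. Each phase will cost $O(\sqrt f)$ periods in expectation and, if it is completed, will carry a constant risk of a crash. We first describe the state from which a phase starts.

**Definition 4.1**

- A *position* is a finite family $(\nu_u)$ of nonnegative functions on $\mathcal N$, each of total mass at most $1$, whose *load* $p=\sum_u\nu_u$ is at most $\alpha$ everywhere.

- In the game started from a position, the adversary receives independent *marks* $\xi_u\in\mathcal N\cup\{*\}$ with $P(\xi_u=i)=\nu_u(i)$ for $i\in\mathcal N$. The marked processors are dead from the outset.

- A number $V\ge0$ is *admissible* if, for every position, some on-line adversary ensures $E[T]\le\alpha N-p(\mathcal N)+V$ against every schedule of length at most $N$.

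Clearly $N$ is admissible. The original game starts from the empty position, so we want an admissible $V$ of order $\sqrt f$.

**A phase.** Each ordinary move creates a new independent mark, equal to the processor killed. The adversary may also *cancel* a pair $(u,i)$, which sets $\nu_u(i)$ to $0$. Mark $u$ *lies on* $i$ at a given moment if $\xi_u=i$ and $(u,i)$ has not been cancelled. The probability of this event is the current value of $\nu_u(i)$.

The adversary keeps an *allowance* $w\ge0$ on $\mathcal N$, initially zero, and maintains

$$p\le\alpha+w\le2\alpha. \tag{1}$$

An announced set $S$ is *crowded* if $p(S)>f-1+w(S)$. A crowded set is *fatal* if, when it is announced, marks lie on at least $f$ distinct processors of it. In that case the adversary finishes.

For a crowded set $S$, let $I_u$ indicate that mark $u$ lies in $S$, and put $\pi_u=\nu_u(S)$. Call $u$ *major* if $\pi_u>1/2$ and *minor* otherwise. Let $G_u$ be the event $\{I_u=0\}$ for major $u$, and $\{I_u=1\}$ for minor $u$. Put
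$$b_u=P(G_u),\qquad v=\sum_ub_u,\qquad a=\sum_{u\text{ minor}}\pi_u,\qquad X=\sum_uI_u .$$
Then $v/2\le\operatorname{Var}X\le v\le2f$.

Let $K$ be a large absolute constant and $J=\lfloor f^{1/16}\rfloor$. A crowded set that is not fatal is treated according to its type.

1. $S$ is *light* if it has at most $f-1$ major marks and $a\le1/10$. The adversary cancels all pairs $(u,i)$ with $u$ minor and $i\in S$. If the total mass cancelled in the phase has reached $1/10$, the phase ends.

2. $S$ is *medium* if it is not light and $v\le K\sqrt f$. The phase ends.

3. Otherwise $S$ is *wide*. Suppose it is the $j$-th wide set of the phase. If $j=J$, the phase ends. If $j<J$, the allowance of each $i\in\mathcal N$ is raised by
$$\frac{j^3}{\sqrt v}\sum_u\Big(P(\{u\text{ lies on }i\}\cap G_u)+b_u\nu_u(i)\Big). \tag{2}$$

If the phase has not ended, the adversary makes an ordinary move, whether or not $S$ was crowded. It draws a processor from the distribution on $S$ proportional to $\alpha+w-p$. If the phase has ended, no move is made yet, and $S$ is the first set of the remaining schedule.

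We check that (1) is preserved. Before an ordinary move, $\alpha+w-p$ has mass at least $1$ on $S$. This is clear for an uncrowded set. After a light set we have $p(S)\le f-1$. After a wide set, (2) has added at least $\sqrt v/2\ge1$ to $w(S)$. So the move keeps $p\le\alpha+w$. Further, (2) is at most $4\alpha j^3f^{-1/4}$ at each processor, and these amounts sum over $j<J$ to at most $\alpha$.

We record three facts for later use. The total mass cancelled in a phase is at most $1/5$. The total mass of (2) is at most $2j^3\sqrt v\le3j^3\sqrt f$. Finally, for every announced set $S$, (1) gives

$$\sum_{i\in S}\sum_{u<u'}\nu_u(i)\nu_{u'}(i)\le2\alpha^2n\le\frac1{200}. \tag{3}$$

Fix the starting position and the schedule. The values of the marks influence the phase only through the decision to finish. We may therefore imagine the phase played to its end, with all its marks drawn independently. The loads, the allowances, the types of the sets and the length of the phase are then deterministic. All probabilities, including those in (2), refer to this product space and are not conditioned on survival.

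We use two classical facts about a sum $Z$ of independent variables, each of mean zero and absolute value at most $1$. If $\operatorname{Var}Z\le s^2$, Bernstein's inequality [2] gives $P(Z\le-x)\le\exp(-x^2/(2s^2+2x/3))$ for $x>0$. If $\operatorname{Var}Z=s^2>0$, the Berry–Esseen theorem [4] says that the distribution function of $Z/s$ is within $6/s$ of the standard normal one.

The next lemma explains the choice of (2). A wide set that depends strongly on an earlier one can be crowded only if its load is far above $f$. Wide sets without such dependence carry almost independent risks.

**Lemma 4.3** *Suppose the phase contains at least $l$ wide sets, and let $\mathcal E_l$ be the event that none of the first $l$ is fatal. If $K$ is large enough, then $P(\mathcal E_l)\le Ce^{-cl}$, where $c$ and $C$ do not depend on $K$.*

*Proof:* Put $m=\lfloor l/2\rfloor$. We may assume $m\ge14$. We use only the wide sets $W_k$ with $m<k\le2m$, and add an index $k$ to the quantities defined when $W_k$ is announced. A mark not yet created has $I_{uk}=0$ and $G_{uk}=\emptyset$. Note that $\sqrt{v_k}\ge f^{1/4}\ge m$.

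We first deal with marks that share a processor. Expose the marks one at a time, and let $O$ be the set of the first $f-1$ processors of $W_k$ to be occupied, or all of them if there are fewer. Let $Y$ count the marks that lie on an already occupied member of $O$. The conditional probabilities of being counted sum to at most $p(O)\le2\alpha f\le1$. The usual exponential supermartingale then gives $E[e^Y]\le e^{e-1}$. If $X_k\ge f+\sqrt{v_k}$ and $W_k$ is not fatal, then $Y\ge m$, which has probability at most $Ce^{-m}$. By a union bound over $k$, it now suffices to prove

$$P\big(X_k<f+\sqrt{v_k}\ \text{ for all } m<k\le2m\big)\le Ce^{-cm}. \tag{4}$$

Define the symmetric quantity
$$\Gamma_{jk}=\sum_u\big(P(G_{uj}\cap G_{uk})+b_{uj}b_{uk}\big).$$
Let $j<k$. Cancellation can only shrink the event that a mark lies in $W_k$. So the raise at $W_j$ adds to $w(W_k)$ at least
$$\frac{j^3}{\sqrt{v_j}}\sum_u\big(P(G_{uj}\cap\{I_{uk}=1\})+b_{uj}\pi_{uk}\big).$$
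If $u$ is minor for $W_k$, its summand here equals its summand in $\Gamma_{jk}$. If $u$ is major, its summand here is at least $b_{uj}/2$, while its summand in $\Gamma_{jk}$ is at most $3b_{uj}/2$. Since $W_k$ is crowded, we obtain

$$E[X_k]>f-1+\frac{j^3\,\Gamma_{jk}}{3\sqrt{v_j}}. \tag{5}$$

*Case 1: $\Gamma_{jk}\ge\sqrt{v_jv_k}/m^2$ for some $m<j<k\le 2m$.* By (5), $E[X_k]>f-1+m\sqrt{v_k}/3$. The event in (4) forces $X_k$ to be at least $m\sqrt{v_k}/6$ below its mean. Bernstein's inequality gives (4).

*Case 2: there is no such pair.* Choose an order $\prec$ on the $m$ indices in which $v_k$ is nondecreasing. Then $\sum_{j\prec k}\Gamma_{jk}\le v_k/m$ for every $k$.

Fix $k$, and let $\mathcal F_k$ be generated by all $I_{uj}$ with $j\prec k$. Given $\mathcal F_k$, the marks are still independent. The variable
$$Z_u=E[I_{uk}\mid\mathcal F_k]-\pi_{uk}$$
is a function of $\xi_u$ alone. It has mean zero and absolute value at most $1$.

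Let $H_u=\bigcup_{j\prec k}G_{uj}$. Since $|Z_u|\le P(G_{uk}\mid\mathcal F_k)+b_{uk}$, we have
$$E\big[|Z_u|\mathbf 1_{H_u}\big]\le P(G_{uk}\cap H_u)+b_{uk}P(H_u).$$
Outside $H_u$ the variable $Z_u$ is constant. As its mean is zero, the complement of $H_u$ contributes no more to $E|Z_u|$ than $H_u$ does. Therefore
$$\sum_uE[Z_u^2]\le\sum_uE|Z_u|\le2\sum_{j\prec k}\Gamma_{jk}\le\frac{2v_k}m .$$

Call $k$ *good* if $\sum_uZ_u\ge-\sqrt{v_k}$ and $\sum_u|Z_u|\le v_k/2$. By Bernstein's inequality, the first condition fails with probability at most $e^{-m/5}$. By Markov's inequality applied to $\exp\sum_u|Z_u|$, the second fails with probability at most $\exp(-v_k/2+2(e-1)v_k/m)\le e^{-v_k/4}$.

If $k$ is good, then given $\mathcal F_k$ the sum $X_k$ has mean at least $f-1-\sqrt{v_k}$ and variance at least $v_k/4\ge K/4$. The threshold $f+\sqrt{v_k}$ is at most six standard deviations above this mean. For large $K$, the Berry–Esseen theorem shows that $X_k$ reaches the threshold with conditional probability at least an absolute constant $c_0>0$.

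Goodness of $k$ and the sums $X_j$ with $j\prec k$ are determined by $\mathcal F_k$. Conditioning successively in the order $\prec$, we bound the left side of (4) by $(1-c_0)^m+2me^{-m/5}$. This proves (4). ∎

To continue after a phase we need independent marks again. Conditioning on survival would destroy independence, so we cover the survival event by product events.

**Definition 4.2** A *box* is an event $Q=\bigcap_u\{\xi_u\in Q_u\}$, where $Q_u\subseteq\mathcal N\cup\{*\}$. Its *loss* is $\ell(Q)=\sum_u\nu_u(\mathcal N\setminus Q_u)$, with the $\nu_u$ taken at the end of the phase.

A box that constrains at most $d$ marks has loss at most $d$. We ignore events of probability zero.

**Lemma 4.4** *Suppose the phase ends by one of rules 1–3. If $K$ is a large enough constant, the event that none of its sets is fatal is covered by a finite family $\mathcal Q$ of boxes with*
$$\sum_{Q\in\mathcal Q}P(Q)\le\frac{199}{200},\qquad\sum_{Q\in\mathcal Q}P(Q)\ell(Q)\le C\sqrt f .$$

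*Proof:* *Rule 1.* Let $A\in[1/10,1/5]$ be the total cancelled mass. The first box says that no pair $(u,\xi_u)$ was cancelled. It has loss $0$ and probability at most $e^{-A}\le1-0.9A$.

Outside this box, $\xi_u=i$ for some pair $(u,i)$ first cancelled at a light set $S$. Consider the moment when $S$ was announced. The inequalities $p(S)>f-1$ and $a\le1/10$ show that $S$ has exactly $f-1$ major marks, and that their values $b_{u'}$ sum to less than $1/10$. The mark $u$ is not among them. If $S$ is not fatal, one of the following holds:

- a major mark does not lie in $S$;
- two major marks lie on the same processor of $S$;
- a major mark lies on $i$.

Each instance of these events, intersected with $\{\xi_u=i\}$, is a box of loss at most $3$. By independence, (1) and (3), the probabilities of these boxes sum to at most
$$P(\xi_u=i)\Big(\frac1{10}+\frac1{200}+2\alpha\Big)\le0.11\,P(\xi_u=i).$$
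Summing over cancelled pairs, the whole cover has total probability at most $1-0.79A<199/200$. Its weighted loss is at most $3$.

*Rule 2.* Let $S$ be the medium set. We claim that $P(X\ge f)\ge1/92$. Suppose first that $v\ge1/10$. Then $s^2=\operatorname{Var}X\ge1/20$, and the fourth central moment of $X$ is at most $3s^4+s^2\le23s^4$. Since $E[X]>f-1$, Lemma 3.4 proves the claim. If instead $v<1/10$, then $S$, not being light, has at least $f$ major marks. All of them lie in $S$ with probability at least $9/10$.

Take one box for each value of the vector $(I_u)$ with sum at most $f-1$. Take also one box for each event that two given marks lie on a given processor of $S$. These boxes cover the event that $S$ is not fatal. By (3), their total probability is at most $1-1/92+1/200\le199/200$.

A box of the first kind has loss at most $\sum_u|I_u-\pi_u|$, a quantity whose expectation is at most $2v\le2K\sqrt f$. A box of the second kind has loss at most $2$.

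*Rule 3.* Let $U$ be the union of the $J$ wide sets. Partition the probability space into boxes by specifying, for each $u$, either a value $\xi_u\in U$ or that $\xi_u\notin U$. The event $\mathcal E_J$ is a union of such boxes, and we take these as the cover. A wide set can exist only if $f>K^2/4$. So for large $K$, Lemma 4.3 gives $P(\mathcal E_J)\le1/2$.

The loss of a box is at most $L+p(U)$, where $L=\#\{u:\xi_u\in U\}$. Here $p(U)\le2fJ$, and $L$ is a sum of independent indicators with mean at most $2fJ+1/5$. By the Cauchy–Schwarz inequality, the weighted loss is at most $CfJ\sqrt{P(\mathcal E_J)}$. By Lemma 4.3 and the choice of $J$, this is bounded by an absolute constant. ∎

**Lemma 4.5** *If $n\ge400f^2$, then $T_{\rm rand}\le fN/n+C\sqrt f$.*

*Proof:* We show that, for an absolute constant $C_1$, admissibility of $V$ implies admissibility of $\frac{199}{200}V+C_1\sqrt f$. Iterating from $V=N$ then shows that $200C_1\sqrt f+1$ is admissible, which proves the lemma.

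Start from a position with load $p_0$ and play one phase. Let $\tau$ be the number of ordinary moves in the full phase. Let
$$\beta=\sum_i\min(\alpha,p(i))\le\alpha N,$$
computed at its end. If the schedule runs out first, we use the values at that moment and take $\mathcal Q$ to be empty.

Let $p_t$ and $w_t$ be the load and the allowance after $t\le\tau$ moves. Then $p_0(\mathcal N)+t$ equals $p_t(\mathcal N)$ plus the mass cancelled so far. By (1),
$$p_t(\mathcal N)\le\sum_i\min(\alpha,p_t(i))+w_t(\mathcal N).$$
The sum on the right exceeds $\beta$ by at most the mass cancelled later. Hence
$$t\le\beta-p_0(\mathcal N)+\tfrac15+w_t(\mathcal N).$$
Apply this with $t=\min(T,\tau)$. The raise at the $j$-th wide set contributes only if $\mathcal E_j$ occurs. Lemma 4.3 therefore gives

$$E[\min(T,\tau)]\le\beta-p_0(\mathcal N)+\tfrac15+3\sqrt f\sum_jj^3P(\mathcal E_j)\le\beta-p_0(\mathcal N)+C\sqrt f. \tag{6}$$

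Now let $Q$ be a box of the cover in Lemma 4.4. Restrict each $\nu_u$ to $Q_u$. At every processor where the load still exceeds $\alpha$, scale the values down so that it equals $\alpha$. The result is a position $\nu^Q$ of total mass at least $\beta-\ell(Q)$.

Given $Q$, the marks are independent and $P(\xi_u=i\mid Q)\ge\nu^Q_u(i)$ for every processor $i$. By independently replacing marks with $*$, with suitable probabilities, the adversary obtains marks whose laws given $Q$ are exactly those of $\nu^Q$. It can then run the strategy that admissibility of $V$ provides for $\nu^Q$. Let $T_Q\ge0$ be the survival time of the remaining schedule in that game. We regard $T_Q$ as defined on all of $Q$, so that
$$E[T_Q\mid Q]\le\alpha N-\beta+\ell(Q)+V .$$

If the adversary has not finished when the phase ends, it picks a box of the cover that contains the actual outcome, and continues as just described. This is an on-line strategy, because the cover depends only on the starting position and the sets already announced. Dead processors that the continuation ignores can only hasten the crash. Thus
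$$T\le\min(T,\tau)+\sum_{Q\in\mathcal Q}\mathbf 1_QT_Q .$$
Taking expectations and using (6), Lemma 4.4 and $\alpha N-\beta\ge0$, we get
$$E[T]\le\alpha N-p_0(\mathcal N)+C_1\sqrt f+\tfrac{199}{200}V,$$
as required. ∎

Lemmas 3.3, 4.1 and 4.2 prove part (a) of Theorem 3.1. Lemma 3.5 proves part (b), and Lemma 4.5 proves part (c). None of the adversaries above needs to know the scheduler's distribution.

## 5 Future Research

We have not determined the order of $T_{\rm rand}-fN/n$ in general when $n<400f^2$ or $N<3n$. The natural guess for $N\ge3n$ is that part (b) is tight for every $f$, including $f$ proportional to $n$. Our proof of part (c) needs independent marks to collide rarely, as expressed by (3). Going much further seems to require an adversary whose moves are dependent.

It would also be interesting to know whether $(T_{\rm rand}-fN/n)/\sqrt f$ converges when $n$ divides $N$ and $f$, $n/f^2$ and $N/n$ all tend to infinity. Our upper and lower constants are very far apart, and we have not tried to optimize them.

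## 6 REFERENCES

[1] B. Berger, "The fourth moment method", *SIAM J. Computing*, 26, 1188–1207 (1997).

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013), Chapter 2.

[3] N. Buchbinder, J. Naor and D. Wajc, "Lossless online rounding for online bipartite matching (despite its impossibility)", arXiv:2106.04863 (2021).

[4] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley (1971), Section XVI.5.

[5] M. Goemans, N. Lynch and I. Saias, "Upper and lower bounds on the number of faults a system can withstand without repairs", arXiv:math/9409220 (1994).

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, 58, 13–30 (1963).

[7] B. Kalyanasundaram and K. Pruhs, "An optimal deterministic algorithm for online $b$-matching", *Theoretical Computer Science*, 233, 319–325 (2000).

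[8] R. M. Karp, U. V. Vazirani and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching", *Proc. 22nd ACM Symposium on Theory of Computing*, 352–358 (1990).

[9] A. I. Saias, *Randomness Versus Non-Determinism in Distributed Computing*, Ph.D. thesis, MIT; Technical Report MIT-LCS-TR-651 (1994).
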